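# Uncoupled Learning Dynamics with the Optimal Trade-off between the Two Players' Last-Iterate Rates in Bilinear Saddle-Point Problems under Noisy Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality gap of a zero-sum game is the sum of the two players' exploitabilities. We ask which pairs of last-iterate rates these two terms can have when actions come from compact convex sets and only a noisy payoff is observed. We characterize the attainable pairs up to logarithmic and dimension factors. In particular, rates $k^{-\alpha}$ and $k^{-\beta}$ with $\alpha,\beta>0$ are compatible exactly when $\alpha+\beta\le 1/2$. Efficient uncoupled dynamics, based on a cutting-plane method that tests points before playing them, attain the whole frontier. At the symmetric point they have gap $\tilde O(d^2k^{-1/4})$ in dimension $d$, whereas the previous $\tilde O(d^3k^{-1/4})$ bound required exact payoffs. When both action sets are known and the noise level is $\sigma$, we show that the minimax rate is $\tilde\Theta((\sigma^2d^3/k)^{1/4})$.

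## 1 INTRODUCTION

No-regret algorithms solve zero-sum games on average, but the strategies they play may stay far from equilibrium. Last-iterate guarantees constrain every round. Under bandit feedback this is demanding, because exploratory actions must also be nearly optimal.

Maiti et al. (2026) gave uncoupled dynamics with a high-probability rate of $\tilde O(k^{-1/4})$ for bilinear games over arbitrary compact convex sets. Their players perturb their strategies by a common amount and recover gradients from differences of payoffs. Payoffs are exact, so the only noise is the opponent's perturbation. That noise shrinks together with the signal, and their analysis depends on this.

When payoffs carry noise of their own, the opponent's perturbation takes on a second role. A player can find a weakness in its strategy only if the opponent moves far enough to expose it. It is then unclear whether the players should perturb equally, or converge equally fast. The distinction matters when only one of two agents trained in self-play will be deployed. We therefore ask:

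> *Can one player converge faster at the other's expense, and which pairs of last-iterate rates are attainable under noisy bandit feedback?*

### 1.1 Problem Setting

Let $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ be compact convex sets that span their ambient spaces, and put $d=\max\{n,m\}$. The unknown matrix $A$ satisfies $|\langle x,Ay\rangle|\le1$ on $\mathcal X\times\mathcal Y$. In round $k$ the players choose $x_k$ and $y_k$ and observe $r_k$ and $-r_k$, where
$$r_k=\langle x_k,Ay_k\rangle+\xi_k .$$
Given the past and the current actions, $\xi_k$ is zero-mean and $\sigma^2$-subgaussian for a known $\sigma\in(0,1]$. Exact payoffs satisfy this for every $\sigma$.

Let $f(x)=\min_{y\in\mathcal Y}\langle x,Ay\rangle$, and let $v=f(x^*)=\max_{\mathcal X} f$ be the value of the game. The *exploitabilities* are
$$e_{\mathcal X}(x)=v-f(x),\qquad e_{\mathcal Y}(y)=\max_{x\in\mathcal X}\langle x,Ay\rangle-v .$$
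They lie in $[0,2]$ and sum to the duality gap.

A *schedule* is a pair $(a,b)$ of nonincreasing sequences in $(0,1]$. For a confidence parameter $\delta\in(0,1)$ we write
$$S^a_k=\sum_{s<k}a_s^2,\qquad S^b_k=\sum_{s<k}b_s^2,\qquad L_k=\log_2\frac{16k}{\sigma\delta}.$$

An *uncoupled* player knows its own action set, whether it is the row or the column player, the round number, and the parameters $(a,b,\sigma,\delta)$. It is not told the opponent's actions, action set or dimension.

### 1.2 Contributions

For every schedule we construct uncoupled dynamics such that, with high probability and in all rounds after a burn-in,
$$e_{\mathcal X}(x_k)\le 2a_k+\tilde O\Big(\frac{\sigma d^2}{\sqrt{S_k^b}}\Big),\qquad e_{\mathcal Y}(y_k)\le 2b_k+\tilde O\Big(\frac{\sigma d^2}{\sqrt{S_k^a}}\Big).$$
They run in polynomial time given linear optimization oracles. The dependence on $S^a_k$ and $S^b_k$ is optimal for every schedule, even for a central controller in $2\times2$ games. Thus each player's accuracy is determined by the *opponent's* accumulated squared exploitability.

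We also study the dimension. If both action sets are known, $d^2$ improves to $d^{3/2}$, and we prove that $d^{3/2}$ is optimal. This lower bound shows that each new direction must be learned before it can be played without being exploited, and that some games require a linear number of such directions.

### 1.3 Related Work

For convex action sets, Dong et al. (2024) obtained convergence in expectation, and Maiti et al. (2026) obtained a high-probability gap of $\tilde O(d^3k^{-1/4})$ from exact payoffs. We borrow the payoff differencing of the latter paper and apply it to the opponent's perturbation.

A related model evaluates mixed strategies in matrix games, with each player seeing its own sampled action. The high-probability rate there was improved from $k^{-1/8}$ (Cai et al., 2023) to $k^{-1/5}$ (Cai et al., 2025) and then $k^{-1/4}$ (Fiegel et al., 2026). Hait et al. (2026) reach $k^{-1/2}$ when the opponent's actions are also visible. These results bound the sum of the two exploitabilities. Our upper bounds apply in that model with $\sigma=1$, but we do not claim our lower bounds for it.

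The closest antecedent of our $2\times2$ lower bound is Fiegel et al. (2025). They observed that an opponent near equilibrium reveals information in proportion to its squared deviation, and used this to argue for a $k^{-1/4}$ barrier on the gap. We adapt that idea. To our knowledge, the attainability of the whole trade-off and the sharp dimension dependence are new.

Training against a best responder underlies exploitability descent (Lockhart et al., 2019). Our update combines it with centroid cuts (Bertsimas and Vempala, 2004) and determinant doubling (Awerbuch and Kleinberg, 2008). Our dimension bound ends in a reduction to matrix–vector queries. Lower bounds for linear systems in that model appear in Braverman et al. (2020) and Dereziński et al. (2026), and for the sign of a determinant in Childs (2026). We prove the elementary version that we need.

## 2 ALGORITHM WITH PRESCRIBED LAST-ITERATE RATES

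The players run two experiments at once. In each, a *leader* improves its strategy and a *follower* supplies approximate best responses. We describe the experiment led by the row player; the other is symmetric.

Section 2.1 lets the follower simulate arbitrary actions while staying near equilibrium. The leader has no such freedom, so Section 2.2 shows how it evaluates a point without playing it. Section 2.3 turns these evaluations into an optimization method, and Section 2.4 states the results.

### 2.1 Sampling method

Frame $t$ consists of rounds $3t-2$, $3t-1$ and $3t$. During a frame the row player holds a leader action $p$ and a follower action $p'$, and the column player holds a leader action $q$ and a follower action $q'$. They play, in order,
$$(p,\,q),\qquad (p,\;q+b_{3t}(q'-q)),\qquad (p+a_{3t}(p'-p),\;q).$$

For the row player's experiment, split the frames into consecutive minimal runs with $\sum b_{3t}^2\ge1$. Call each run a *virtual round*, and keep $p$ and $q'$ fixed during it. At its end both players compute
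$$\tilde r=\frac{\sum_t b_{3t}\,\big(r_{3t-1}-(1-b_{3t})r_{3t-2}\big)}{\sum_t b_{3t}^2}.$$
If $\sum_s b_s^2<\infty$, the last virtual round never ends, which affects nothing below. The column player's experiment uses $a$ and the first and third rounds of each frame.

**Lemma 2.1 (Virtual rounds).** Given the history before a virtual round, $\tilde r-\langle p,Aq'\rangle$ is zero-mean and $2\sigma^2$-subgaussian. If round $k$ lies in the $j$-th virtual round, then $S^b_k/8\le j\le k$ and $e_{\mathcal X}(x_k)\le e_{\mathcal X}(p)+2a_k$.

*Proof.* The action $q$ cancels within each frame, leaving $b_{3t}\langle p,Aq'\rangle+\xi_{3t-1}-(1-b_{3t})\xi_{3t-2}$. The variance proxy of $\tilde r$ is therefore at most $2\sigma^2/\sum b_{3t}^2\le2\sigma^2$.

Let $k$ lie in frame $T$. Each run has weight at most $2$, so monotonicity gives $2j\ge\sum_{t\le T}b_{3t}^2\ge(S_k^b-2)/3$. Hence $S^b_k\le 8j$. Finally, $x_k$ is either $p$ or a mixture with weight $a_{3T}\le a_k$ on $p'$. ∎

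It remains to keep the leader's action nearly optimal in every virtual round. The follower's virtual action is unrestricted.

### 2.2 Timetable and estimator

Phase $N\in\{1,2,4,\dots\}$ consists of virtual rounds $N,\dots,2N-1$. Put
$$J=\Big\lceil\log_2\frac{8N}{\sigma\delta}\Big\rceil,\qquad \epsilon=2^{-J}.$$
Since $d$ is unknown, the phase has one *lane* for each guess $D=1,2,4,\dots,2^{J-1}$, in this order. The parameters of lane $D$ are
$$K=10DJ,\qquad h=\Big\lfloor\frac{N}{330D^2J^4}\Big\rfloor,\qquad \tau=\sigma\sqrt{\frac{12J}{h}},\qquad\gamma=60D\tau .$$
Lanes with $h=0$ are skipped. Every other lane has $KJ+1$ slots of $3Kh$ virtual rounds each, so its length is at most $N/J$. Both players can compute this timetable.

The leader enters the phase with an *anchor* $\bar x\in\mathcal X$, arbitrary in the first phase, and plays it whenever idle. Let
$$Z=\mathcal X-\bar x,\qquad n'=\dim Z\le n,\qquad F(u)=f(\bar x+u).$$
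If $n'=0$ there is nothing to learn, so assume $n'\ge1$. Inverses and volumes are taken in $\operatorname{span}Z$. The leader maintains a spanning list $u_1,\dots,u_l\in Z$ with $2l+1\le K$, and we write $V=\sum_i u_iu_i^\top$ and $\|u\|_{V^{-1}}^2=u^\top V^{-1}u$.

A *spanner* of a compact set is a basis of its span, drawn from the set, in which every point of the set has coefficients in $[-2,2]$. Spanners exist and can be computed from a linear optimization oracle (Awerbuch and Kleinberg, 2008). The follower fixes a spanner $y^1,\dots,y^m$ of $\mathcal Y$.

A *call at $w\in Z$* fills one slot, divided into three blocks of $Kh$ virtual rounds.

1. The leader plays $\bar x$. The follower plays each $y^i$ for $h'=\lfloor Kh/m\rfloor$ rounds and averages the rewards.
2. The leader plays $\bar x+w/2$, and the follower does as before. Twice the second average minus the first estimates $\langle\bar x+w,Ay^i\rangle$. The follower extends these estimates linearly and picks a minimizer $y\in\mathcal Y$. If $h'=0$, it picks any $y$.
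3. The follower plays $y$. The leader takes an $h$-round average $\bar r$ at $\bar x$. For each $i$, it then takes an $h$-round average at $\bar x+u_i$ and subtracts a fresh one at $\bar x$, obtaining $\Delta_i$.

The follower behaves this way in every slot, whether or not the leader is idle. The call returns the affine function
$$\hat\ell(u)=\bar r+\sum_i\Delta_i\,u_i^\top V^{-1}u ,$$
which estimates $\ell(u)=\langle\bar x+u,Ay\rangle$. Whatever the quality of $y$, we have $\ell\ge F$ on $Z$. The call reaches $w$ by extrapolating from $w/2$.

**Lemma 2.2 (Estimator concentration).** Condition on the history before a call.

(i) For each fixed $u$, with probability at least $1-2e^{-3J}$,
$$|\hat\ell(u)-\ell(u)|\le\tau\sqrt{1+2\|u\|_{V^{-1}}^2}.$$

(ii) If $h'\ge1$, then with probability at least $1-4me^{-3J}$,
$$\ell(w)\le F(w)+12m\sigma\sqrt{12J/h'}.$$

*Proof.* Without noise, $\hat\ell=\ell$. An $h$-round average has variance proxy $2\sigma^2/h=\tau^2/(6J)$. The squared coefficients of the averages in $\hat\ell(u)$ sum to $1+2\|u\|^2_{V^{-1}}$, and (i) follows.

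For (ii), with the stated probability all $2m$ averages of the follower are accurate to $\tau'=\sigma\sqrt{12J/h'}$. Its linear estimate is then accurate to $3\tau'$ on the spanner and to $6m\tau'$ on $\mathcal Y$. Its minimizer loses at most $12m\tau'$. ∎

### 2.3 The leader's update

Let $\mathcal C$ be a convex body of dimension $n'$. A *core* of $\mathcal C$ is an ellipsoid $\mathcal E\subseteq\mathcal C$, with center $z$, that has two properties:

- $\mathcal C\subseteq z+20n'(\mathcal E-z)$;
- every closed halfspace meeting $\mathcal E$ contains at least $1/5$ of the volume of $\mathcal C$.

Cores exist. Normalize $\mathcal C$ to have centroid $0$ and identity covariance. It then contains the unit ball and lies in the ball of radius $n'+1$ (Kannan et al., 1995). Any halfspace containing a point of norm $t$ has at least a $1/e-t$ fraction of its volume (Bertsimas and Vempala, 2004). So the ball of radius $1/8$ is a core.

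Write $\mathcal B=\{u:\|u\|_{V^{-1}}\le1\}$ for the current list. Algorithm 1 starts from a tiny copy of $Z$. It doubles the search region whenever $\mathcal B$ contains the region's core. It approaches each trial point by doubling steps, so that each call tests the point to be played in the next.

> **Algorithm 1: one lane, for the leader**
>
> **Initialization.** Take a spanner $z^1,\dots,z^{n'}$ of $Z$. Set $\lambda\leftarrow\epsilon$ and $\mathcal C\leftarrow\epsilon Z$, and let the list be $\epsilon z^1,\dots,\epsilon z^{n'}$. Call at $0$. Set $v_0\leftarrow\hat\ell(0)$, $\theta\leftarrow v_0-5\gamma$ and $(\hat u,\hat v)\leftarrow(0,v_0)$.
>
> **Repeat $K$ times:**
> 1. Take a core $\mathcal E$ of $\mathcal C$. While $\lambda<1$ and $\mathcal E\subseteq\mathcal B$, replace $(\lambda,\mathcal C,\mathcal E)$ by $(2\lambda,2\mathcal C,2\mathcal E)$.
> 2. Pick $u\in\mathcal E$, with $u\notin\mathcal B$ if $\lambda<1$.
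> 3. For $w=2\epsilon u,4\epsilon u,\dots,u$, call at $w$. *Abort* the lane if $\hat\ell(0)<v_0-3\gamma$. Otherwise, leave this loop if $\hat\ell(w)<\theta$.
> 4. Let $\hat\ell$ be the latest estimate. Call $u$ *accepted* if $\hat\ell(u)\ge\theta$. If $\hat\ell(u)>\hat v$, set $(\hat u,\hat v)\leftarrow(u,\hat\ell(u))$.
> 5. If $u$ is accepted and $\lambda<1$, *append* $u$ to the list. Otherwise *cut*: $\mathcal C\leftarrow\{u'\in\mathcal C:\hat\ell(u')\ge\hat\ell(u)\}$.
>
> **Return** $\bar x+\hat u$.

The leader runs Algorithm 1 in the lanes $D\ge n$ until one of them returns, and then idles for the rest of the phase. The returned point is the anchor of the next phase. If no lane returns, the anchor is kept.

### 2.4 Main results

Below, $C_0$ and $c_0$ are positive absolute constants.

**Theorem 2.3 (Uncoupled dynamics).** For every schedule, with probability at least $1-\delta$, every round $k$ with $S_k^b\ge C_0d^2L_k^4$ satisfies
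$$e_{\mathcal X}(x_k)\le 2a_k+\frac{C_0\,\sigma d^2L_k^{5/2}}{\sqrt{S^b_k}},$$
and the same holds for the column player with $a$ and $b$ exchanged.

**Theorem 2.4 (Known action sets).** If both players know $\mathcal X$ and $\mathcal Y$, there are dynamics for which Theorem 2.3 holds with the condition $S^b_k\ge C_0nmL_k$ and the bound
$$e_{\mathcal X}(x_k)\le2a_k+C_0\,\sigma L_k\sqrt{\frac{nm(n+m)}{S_k^b}} .$$

For the lower bounds, a *rule* may be randomized, know both sets and control both players. Let $a$ and $b$ be any positive sequences. A rule *meets* $(a,b)$ on $(\mathcal X,\mathcal Y)$ if, for every admissible $A$ and independent $N(0,\sigma^2)$ noise, with probability at least $0.9$ we have $e_{\mathcal X}(x_k)\le a_k$ and $e_{\mathcal Y}(y_k)\le b_k$ for all $k$.

**Theorem 2.5 (Lower bounds).**

(i) If a rule meets $(a,b)$ on $\mathcal X=\mathcal Y=\{1\}\times[-1,1]$, then for all $k$,
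$$a_k\ge\min\Big\{\frac16,\frac{\sigma}{8\sqrt{S_k^b}}\Big\},\qquad b_k\ge\min\Big\{\frac16,\frac{\sigma}{8\sqrt{S_k^a}}\Big\}.$$

(ii) For every $d\ge16$ there are sets of dimension at most $d$ with the following property. If a rule meets $(a,b)$ on them and $0\le k_0<k$, then
$$a_k\le\frac{c_0\,d^{-7/2}}{1+k_0/\sigma^2}\quad\Longrightarrow\quad\sum_{k_0<s<k}a_s^2b_s^2\ge c_0\,\sigma^2d^3 .$$

Theorem 2.3 is proved in Section 3, and the other two in the supplementary material. They have the following consequences.

**All schedules.** Let $\sigma=1$. The burn-in conditions can then be dropped, since the bounds exceed $2$ when they fail. If any rule meets a schedule in the $2\times2$ games of Theorem 2.5(i), our uncoupled dynamics meet it in every game up to a factor $O(d^2L_k^{5/2})$.

**Polynomial rates.** For $\alpha,\beta>0$, the rates $\tilde O(k^{-\alpha})$ and $\tilde O(k^{-\beta})$ are jointly attainable if and only if $\alpha+\beta\le1/2$. For sufficiency, $b_k=k^{-\beta}$ gives $S_k^b=\Omega(k^{1-2\beta})$, and symmetrically for $a$. For necessity, Theorem 2.5(i) gives $\alpha\le\max\{1/2-\beta,0\}$.

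**One fast player.** Take $a_k=\min\{1,k^{-1/2}\log_2^3(2k)\}$ and $b_k=1/\log_2(2k)$. The row player attains $\tilde O(k^{-1/2})$. The column player still converges, at rate $O(1/\log k)$ for fixed $d,\sigma,\delta$.

**The duality gap.** The schedule $a_k=b_k=k^{-1/4}$ gives an uncoupled gap of $\tilde O(d^2k^{-1/4})$. If $d$ is known, $a_k=b_k=\min\{1,d\sqrt\sigma\,k^{-1/4}\}$ gives $\tilde O(d\sqrt\sigma\,k^{-1/4})$ after the burn-in.

**The minimax rate.** With known sets, $a_k=b_k=\min\{1,(\sigma^2d^3/k)^{1/4}\}$ gives a gap of $\tilde O((\sigma^2d^3/k)^{1/4})$ after $\mathrm{poly}(d/\sigma)$ rounds. Conversely, suppose the gap is $\tilde O(\Lambda k^{-1/4})$ for all $k>k_0=\mathrm{poly}(d/\sigma)$, where we may assume $\Lambda\le d$. The hypothesis of Theorem 2.5(ii) then holds at some $k=\mathrm{poly}(d/\sigma)$, which yields $\Lambda^4=\tilde\Omega(\sigma^2d^3)$.

## 3 TECHNICAL DETAILS FOR OUR MAIN RESULT

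We begin with facts that hold for every realization of the noise.

**Lemma 3.1 (Invariants).** In a lane with $D\ge n$ and $h\ge1$:

(a) $\mathcal C$ is a convex body with $\mathcal C\subseteq\lambda Z\subseteq Z$ and $\mathcal C\subseteq42n'\mathcal B$.

(b) At most $3n'J$ points are appended. In particular, $2l+1\le K$.

(c) If $u$ is accepted, the latest call was at $u$.

*Proof.* (a) A cut keeps at least a fifth of the volume, and every step preserves $\mathcal C\subseteq\lambda Z$. We have $\lambda Z\subseteq Z$ because $0\in Z$ and $\lambda\le1$. Initially $\mathcal C\subseteq2\sqrt{n'}\mathcal B$ by the spanner property. Cuts shrink $\mathcal C$ and appends enlarge $\mathcal B$. Just before a doubling we have $\mathcal E\subseteq\mathcal B$, so the center $z$ lies in $\mathcal B$ and $\mathcal E-z=\frac12(\mathcal E-\mathcal E)\subseteq\mathcal B$. Hence $\mathcal C\subseteq21n'\mathcal B$ at that moment.

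(b) Use coordinates in the basis $z^1,\dots,z^{n'}$, so that $Z\subseteq[-2,2]^{n'}$. Initially $\det V=2^{-2n'J}$. An append multiplies $\det V$ by $1+\|u\|_{V^{-1}}^2>2$. On the other hand,
$$\det V\le(\operatorname{tr}V/n')^{n'}\le(4(n'+K))^{n'}\le N^{n'}\le2^{n'J}.$$
This bounds the number of appends and gives $l\le4DJ$.

(c) If the loop is left because $\hat\ell(w)<\theta$, then $\hat\ell(w)<\hat\ell(0)$, since the lane did not abort. The affine function $\hat\ell$ therefore decreases along the ray through $w$, and $\hat\ell(u)\le\hat\ell(w)<\theta$. ∎

Let $D^*<2d$ be the least power of two with $D^*\ge d$, and let $h^*,\tau^*,\gamma^*$ be its lane parameters. Call a phase *mature* if $h^*\ge1$. In a mature phase,
$$\gamma^*=O\big(\sigma d^2J^{5/2}/\sqrt N\big).\tag{1}$$
Each lane $D\le D^*$ has $h\ge(D^*/D)^2h^*$. It therefore satisfies $2\epsilon\le\gamma\le\gamma^*$ and $h'\ge h^*$. The error in Lemma 2.2(ii) is then at most $12m\tau^*\le\gamma^*$.

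We track a small simplex near the optimum. Let
$$g_0=(1-\epsilon)(x^*-\bar x),\qquad g_i=g_0+\epsilon z^i,\qquad G=\operatorname{conv}\{g_0,\dots,g_{n'}\}\subseteq Z .$$
Concavity gives $F(g_i)\ge v-2\epsilon\ge v-\gamma$.

Consider every call that the leader makes in a lane $D\le D^*$ of a mature phase. Apply Lemma 2.2(ii), and apply Lemma 2.2(i) at the points $0,w,\lambda g_0,\dots,\lambda g_{n'}$. These points are determined before the call. A phase has at most $N$ calls, each failing with probability at most $12d\,e^{-3J}\le Ne^{-3J}$. Since $N^2e^{-3J}\le\delta/(4N)$, the total failure probability over all phases is at most $\delta/2$.

From now on we exclude these failures. Because $\tau\sqrt{1+2(42n')^2}\le\gamma$, we have
$$|\hat\ell-\ell|\le\gamma\quad\text{at each of the listed points that lies in }42n'\mathcal B.\tag{2}$$
By Lemma 3.1(a), this covers $0$ and $w$. Therefore
$$\hat\ell(0)\ge F(0)-\gamma,\qquad \hat\ell(w)\le F(w)+2\gamma^*.\tag{3}$$

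**Lemma 3.2 (Safety).** In a lane $n\le D\le D^*$ of a mature phase, every leader action $p$ satisfies $f(p)\ge f(\bar x)-8\gamma^*$. Lane $D^*$ does not abort.

*Proof.* Each action has the form $\bar x+u'$, of one of two kinds. In the first, $u'\in\epsilon Z$, and $F(u')\ge F(0)-2\epsilon$. This covers the anchor, the initial list and the first half-point of each loop in step 3.

In the second, an earlier call at $u'$ gave $\hat\ell(u')\ge\theta$. This covers the later half-points and, by Lemma 3.1(c), the appended points. By (3), $\theta\ge F(0)-6\gamma$ and $F(u')\ge\theta-2\gamma^*$.

In lane $D^*$, (3) gives $v_0\le F(0)+2\gamma^*$. Every later call has $\hat\ell(0)\ge F(0)-\gamma^*\ge v_0-3\gamma^*$. ∎

The next lemma does not require the guess $D$ to be at least $m$. This is why the leader need not know the opponent's dimension.

**Lemma 3.3 (Progress).** If a lane $n\le D\le D^*$ of a mature phase returns, then $F(\hat u)\ge v-4\gamma^*$.

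*Proof.* The point $\hat u$ is either $0$ or accepted, so $\hat v$ comes from a call at $\hat u$. By (3), it suffices to show that $\hat v\ge v-2\gamma$ at the end. Suppose not. Then $v_0\le\hat v<v-2\gamma$ throughout the lane.

We claim that $\lambda G\subseteq\mathcal C$ at all times. This holds initially and is preserved by doubling. Consider a cut. By induction $\lambda g_i\in\mathcal C$, so (2) gives $\hat\ell(\lambda g_i)\ge\ell(\lambda g_i)-\gamma$. There are two cases.

- *The point $u$ is not accepted.* The lane did not abort, so $\ell(0)\ge v_0-4\gamma$. Also $\ell(g_i)\ge v-\gamma>v_0$. Since $\ell$ is affine, $\ell(\lambda g_i)\ge v_0-4\gamma$. Thus $\hat\ell(\lambda g_i)\ge\theta>\hat\ell(u)$.
- *The point $u$ is accepted.* Then $\lambda=1$, and $\hat\ell(g_i)\ge v-2\gamma>\hat v\ge\hat\ell(u)$.

In both cases the cut keeps $\lambda G$, which proves the claim. The strict inequalities also show that $\hat\ell$ is not constant. As $u$ lies in a core, the cut removes at least a fifth of the volume.

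Doubling leaves $\lambda^{-1}\mathcal C$ unchanged. In spanner coordinates, its volume starts at no more than $4^{n'}$ and never falls below $\operatorname{vol}G\ge(\epsilon/n')^{n'}$. Since $4n'\le2^J$, the number of cuts is at most
$$\frac{n'\log_2(4n'/\epsilon)}{\log_2(5/4)}<7n'J .$$
Each iteration makes a cut or an append. By Lemma 3.1(b), there are fewer than $10n'J\le K$ iterations, a contradiction. ∎

*Proof of Theorem 2.3.* By Lemma 3.2, in every mature phase some lane $D\le D^*$ returns, and the leader uses no later lane.

Let round $k$ lie in virtual round $j$ of phase $N$. Lemma 2.1 gives $N>j/2\ge S_k^b/16$, and $J\le L_k$. If $S^b_k\ge C_0d^2L_k^4$ with $C_0$ large enough, both phase $N/2$ and phase $N$ are mature.

Apply Lemma 3.3 to phase $N/2$ and Lemma 3.2 to phase $N$. By (1), the current leader action satisfies
$$e_{\mathcal X}(p)=O\Big(\sigma d^2L_k^{5/2}\big/\sqrt{S_k^b}\Big).$$
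Lemma 2.1 adds $2a_k$. The column player's experiment is analyzed in the same way, and a union bound over the two experiments finishes the proof. ∎

## 4 COMPUTATIONAL EFFICIENCY OF OUR ALGORITHM

Assume that each player has a linear optimization oracle for its own set. We count real arithmetic operations and, as usual, treat convex programs as solved exactly.

Spanners require polynomially many oracle calls. After computing its spanner, the follower makes one oracle call per slot.

The leader's body $\mathcal C$ is $\lambda Z$ intersected with at most $K$ halfspaces. It therefore has a polynomial-time separation oracle (Grötschel et al., 1988). Each cut retains a constant fraction of the volume, so random walks maintain its centroid and covariance to any fixed relative accuracy in polynomial time (Bertsimas and Vempala, 2004). The exact construction of a core achieves the constants $16$ and $1/e-1/8$, while the definition asks only for $20$ and $1/5$. Such estimates therefore suffice, and their failure probability can be absorbed into $\delta$.

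Testing $\mathcal E\subseteq\mathcal B$, and finding a violating point, amounts to maximizing a quadratic over an ellipsoid. This is the trust-region subproblem, which has an exact convex reformulation.

On the event of Theorem 2.3 the leader uses only lanes with $D<2d$. The dynamics thus take time $\mathrm{poly}(d,L_k)$ in round $k$. We make no efficiency claim for Theorem 2.4.

## 5 CONCLUSION

Under noisy payoff feedback, $k^{-1/4}$ is the symmetric point of a frontier on which the two exploitabilities multiply to $k^{-1/2}$. Efficient uncoupled dynamics attain the whole frontier, and for known action sets the optimal dimension factor in the product is $d^{3/2}$.

Three limitations remain. For private action sets, a factor $\sqrt d$ separates our upper and lower bounds on the product. The lower bounds need $\sigma>0$ and do not determine the best rate for exact payoffs. Finally, our guarantees assume that both players follow the dynamics. Since each player's accuracy is paid for by the other's exploitability, it would be interesting to know which schedules self-interested players would accept.

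# Supplementary Material

Appendix A proves Theorem 2.4, and Appendix B proves Theorem 2.5.

## A Known action sets

We keep the virtual rounds, phases and anchors of Section 2, and the parameters $J$ and $\epsilon$. Both players see the same virtual rewards, so each can carry out the deterministic procedure below. A phase has $J+1$ stages. Put
$$M=\Big\lfloor\frac{N}{4nm(J+1)}\Big\rfloor,\qquad \eta=9\sigma\sqrt{\frac{n+m+J}{M}}.$$
If $M=0$, the leader idles for the phase.

**One stage.** Let $\mathcal S\subseteq\mathcal X$ be compact and contain $\bar x$. Choose $x^1,\dots,x^{2n}\in\mathcal S$ to maximize the determinant of $V=\sum_i x^i(x^i)^\top$ on $\operatorname{span}\mathcal S$. (If $\mathcal S=\{0\}$, use the estimate $0$.)

The classical exchange argument (Fedorov, 1972) gives $\|x\|_{V^{-1}}\le1$ on $\mathcal S$. Indeed, some $x^i$ has $\|x^i\|^2_{V^{-1}}\le1/2$, and replacing it by $x$ multiplies the determinant by at least $\frac12(1+\|x\|_{V^{-1}}^2)$. Choose $y^1,\dots,y^{2m}\in\mathcal Y$ and their matrix $U$ in the same way.

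Play each pair $(x^i,y^j)$ for $M$ virtual rounds, with average reward $\bar r_{ij}$, and define
$$\hat\Phi(x,y)=\sum_{i,j}\bar r_{ij}\,(x^\top V^{-1}x^i)(y^\top U^{-1}y^j),\qquad \hat f(x)=\min_{y\in\mathcal Y}\hat\Phi(x,y).$$
On $\mathcal S\times\mathcal Y$ both coefficient vectors have Euclidean norm at most one. The error of $\hat\Phi$ is therefore at most $\|\Xi\|$, where $\Xi$ is the $2n\times2m$ matrix of averaged noises.

For fixed unit vectors $\alpha,\beta$, the variable $\alpha^\top\Xi\beta$ is $2\sigma^2/M$-subgaussian. The norm $\|\Xi\|$ is at most twice the maximum over a pair of $1/4$-nets, which give at most $9^{2n+2m}$ pairs. Hence $\|\Xi\|\le\eta$ with probability at least $1-2e^{-3J}$. Over all stages and phases, the failure probability is at most $\delta/2$.

Outside this failure event, $|\hat f-f|\le\eta$ on $\mathcal S$. By linearity of the error in $x$, also $|\hat f-f|\le3\eta$ on $\mathcal X\cap(2\mathcal S-\bar x)$.

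**One phase.** Start with $\mathcal S_0=\bar x+\epsilon(\mathcal X-\bar x)$. Stage $i=0,\dots,J$ runs on $\mathcal S_i$ and produces $\hat f_i$. For $i<J$, set
$$\mathcal S_{i+1}=\{x\in\mathcal X\cap(2\mathcal S_i-\bar x):\ \hat f_i(x)\ge\hat f_i(\bar x)-4\eta\}.$$
Each $\mathcal S_i$ is compact and contains $\bar x$. Each satisfies $f\ge f(\bar x)-8\eta$, where for $\mathcal S_0$ we use $2\epsilon\le\eta$.

By concavity, $f\ge f(\bar x)$ on the segment from $\bar x$ to $x^*$. Induction then gives $\bar x+2^i\epsilon(x^*-\bar x)\in\mathcal S_i$, and so $x^*\in\mathcal S_J$. The next anchor is a maximizer of $\hat f_J$ over $\mathcal S_J$, and its exploitability is at most $2\eta$.

When $M\ge1$ we have $\eta=O(\sigma J\sqrt{nm(n+m)/N})$. If $S_k^b\ge C_0nmL_k$, then $M\ge1$ in both the current and the previous phase. Lemma 2.1 completes the proof as in Section 3. ∎

## B Lower bounds

### B.1 Proof of Theorem 2.5(i)

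Write $x=(1,p)$ and $y=(1,q)$. Fix $k$ with $a_k\le1/6$, and consider the two games with payoff $\frac12(p-\vartheta)q$, where $\vartheta=\pm3a_k$. In both,
$$v=0,\qquad e_{\mathcal X}=|p-\vartheta|/2,\qquad e_{\mathcal Y}\ge|q|/4 .$$

Modify the rule by clipping $q_s$ to $[-4b_s,4b_s]$. This changes nothing on runs where the guarantee holds. So in each game $p_k$ has the sign of $\vartheta$ with probability at least $0.9$. The two laws of the history before round $k$, including the rule's random seed, are thus at total variation distance at least $0.8$.

The mean payoffs in round $s$ differ by at most $12a_kb_s$. By the chain rule, the KL divergence is at most $72a_k^2S_k^b/\sigma^2$. Pinsker's inequality requires it to be at least $1.28$, so $a_k\sqrt{S_k^b}\ge\sigma/8$. Exchanging the players gives the other inequality. ∎

### B.2 Proof of Theorem 2.5(ii)

**The games.** Let $\nu\ge d/5$ be the largest odd integer with $3\nu+1\le d$, so that $\nu\ge5$. Actions are
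$$x=(1,p,z,\zeta'),\qquad y=(q,z',\zeta),$$
where each of the six vectors ranges over the Euclidean unit ball of $\mathbb R^\nu$. Put
$$\omega=1+k_0/\sigma^2,\qquad\kappa=\frac1{100\sqrt\nu},\qquad\rho=\frac{10^{-6}}{\omega\,\nu^{5/2}},\qquad C_1=1400 .$$
Draw independently a Haar orthogonal matrix $O$ and matrices $M,M'$ with i.i.d. $N(0,1/(64\nu))$ entries. The payoff is
$$\Phi(x,y)=\langle\zeta,z-Mp\rangle+\langle\zeta',z'-M'q\rangle+\rho\langle q,R(p)\rangle,\qquad R(p)=(I-O)p-\kappa e_1 .$$
The first term penalizes the row player for using $p$ without knowing $Mp$. The second does the same for the column player. The third hides a linear system.

With probability at least $1-2e^{-2\nu}$ we have $\|M\|,\|M'\|\le1/2$, and then $\Phi/4$ is admissible. We work with $\Phi$ itself. This multiplies $\sigma$, $a$ and $b$ by $4$ and affects only $c_0$.

Let $\mu=\min_{\|p\|\le1}\|R(p)\|$, attained at $p^*$. When the norm bounds hold,
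$$f(x)=-\|z-Mp\|-\|\zeta'\|-\|\rho R(p)-M'^\top\zeta'\|\le-\|z-Mp\|-\tfrac12\|\zeta'\|-\rho\|R(p)\| .$$
Hence $v=-\rho\mu$, attained at $(1,p^*,Mp^*,0)$, and
$$e_{\mathcal X}(x)\ge\|z-Mp\|+\tfrac12\|\zeta'\|+\rho(\|R(p)\|-\mu),\qquad e_{\mathcal Y}(y)\ge\|z'-M'q\|+\tfrac12\|\zeta\|.\tag{4}$$
For the second inequality, respond to $y$ with $p=p^*$, $z=Mp^*+\zeta/(2\|\zeta\|)$ and the best $\zeta'$, omitting the fraction if $\zeta=0$.

Modify the rule by projecting $\zeta_s$ and $\zeta_s'$ onto the balls of radius $2b_s$ and $2a_s$. By (4), this changes nothing when the norm bounds and the guarantee both hold. Let $\mathcal G$ be the event that both hold for the modified rule. Then $\Pr(\mathcal G)\ge0.89$.

Suppose, for a contradiction, that
$$a_k<\rho\kappa^2\qquad\text{and}\qquad P:=\sum_{k_0<s<k}a_s^2b_s^2\le\sigma^2\nu^3/C_1^2.\tag{5}$$
Since $\rho\kappa^2=10^{-10}\nu^{-7/2}/\omega$, refuting (5) proves the theorem. We will use the rule to find $\det O$ from fewer than $\nu$ products with $O$ or $O^\top$.

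**Step 1: only learned directions can be played.** Define
$$W_s=I+\frac1{64\nu^2\sigma^2}\sum_{t<s}\|\zeta_t\|^2p_tp_t^\top .$$
Condition on $O$, $M'$, the seed and the rewards before round $s$. These determine $x_s$. The matrix $M$ is then Gaussian with precision
$$\Pi=64\nu I+\sigma^{-2}\sum_{t<s}\zeta_t\zeta_t^\top\otimes p_tp_t^\top .$$
Apply the inequality $\alpha^\top\Pi^{-1}\alpha\ge2\langle\alpha,\beta\rangle-\beta^\top\Pi\beta$ with $\alpha=e_i\otimes p_s$, $\beta=e_i\otimes u$ and $u=W_s^{-1}p_s/(64\nu)$. Summing over $i$ gives
$$T:=\operatorname{tr}\operatorname{Cov}(Mp_s)\ge2\nu\langle p_s,u\rangle-64\nu^2u^\top W_su=\tfrac1{64}\|p_s\|^2_{W_s^{-1}} .$$

A Gaussian vector $g$ with any mean and covariance $\Sigma$ satisfies
$$\mathbb E\,e^{-\|g\|^2/(2a^2)}\le\det(I+\Sigma/a^2)^{-1/2}\le(1+\operatorname{tr}\Sigma/a^2)^{-1/2}.$$
By Markov's inequality, the conditional probability of $\|z_s-Mp_s\|\le a_s$ is at most $\sqrt e\,a_s/\sqrt T$. This is below $0.01$ whenever $\|p_s\|_{W_s^{-1}}>C_1a_s$.

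Apply this at the first such round and use (4). On $\mathcal G$, outside an event of probability $0.01$,
$$\|p_s\|_{W_s^{-1}}\le C_1a_s\quad\text{for all }s<k.\tag{6}$$
Let $\bar W=W_{k_0+1}$, which satisfies $\bar W\preceq\omega I$. The matrix determinant lemma, $\|\zeta_s\|\le2b_s$, (5) and (6) give
$$\ln\frac{\det W_k}{\det\bar W}\le\frac{C_1^2P}{16\nu^2\sigma^2}\le\frac\nu{16}.\tag{7}$$

**Step 2: few directions are played.** Put $\Gamma=C_1\sqrt{e\nu\omega}$. Call a round $s$ with $k_0<s<k$ *row-new* if $p_s$ is at distance more than $\Gamma a_s$ from the span of the $p_t$ of earlier row-new rounds.

Suppose there are $j\le\nu$ such rounds, and let $Q$ have the corresponding columns $p_s/a_s$. Gram–Schmidt gives $\det(Q^\top Q)\ge\Gamma^{2j}$, and hence
$$\det(Q^\top\bar W^{-1}Q)\ge(e\nu C_1^2)^j.$$
By (6), $QQ^\top\preceq\nu C_1^2W_k$. The largest $j$ eigenvalues of $\bar W^{-1/2}W_k\bar W^{-1/2}$ therefore have product at least $e^j$. Its other eigenvalues are at least $1$, so (7) gives $j\le\nu/16$.

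Define *column-new* rounds in the same way from $q_s$ and $b_s$. Repeating both steps for $M'$ bounds their number by $\nu/16$, outside another event of probability $0.01$.

**Step 3: the action in round $k$ reveals $\det O$.** Let $H=I-2e_1e_1^\top$. Given $\det O$, one of $O$ and $HO$ is Haar distributed on $SO(\nu)$. As $\nu$ is odd, that matrix has a unit fixed vector $w$, which we choose uniformly among all such vectors. Conjugation invariance makes $w$ uniform on the sphere. Hence $|w_1|\ge\kappa$ outside an event of probability at most $\kappa\sqrt\nu=0.01$. When $|w_1|\ge\kappa$:

- If $\det O=1$, then $\langle w,R(p)\rangle=-\kappa w_1$ for every $p$, so $\mu\ge\kappa^2$.
- If $\det O=-1$, then $Ow=Hw$, so $(I-O)w=2w_1e_1$. The point $p=\kappa w/(2w_1)$ is feasible and has $R(p)=0$, so $\mu=0$.

On $\mathcal G$, (4) and (5) give $\mu\le\|R(p_k)\|<\mu+\kappa^2$. Thus, with probability at least $0.86$, the row-new and column-new counts total at most $\nu/8$ and
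$$\|R(p_k)\|<\kappa^2\iff\det O=-1.\tag{8}$$

**Step 4: simulation.** Consider an algorithm that accesses $O$ only through products. It draws $M$, $M'$, the seed and the noise, and runs the modified rule. It queries $Op_s$ in row-new rounds and $O^\top q_s$ in column-new rounds.

After these queries, let $p_s^\perp$ and $q_s^\perp$ be the components of $p_s$ and $q_s$ orthogonal to the respective queried spans. The algorithm can compute every part of $\Phi(x_s,y_s)$ except $-\rho\langle q_s^\perp,Op_s^\perp\rangle$, which it omits.

The omitted term has absolute value at most $\rho$ for $s\le k_0$, and at most $\rho\Gamma^2a_sb_s$ for $k_0<s<k$. The KL divergence between the true and simulated joint laws of the matrices, seed and first $k-1$ rewards is therefore at most
$$\frac{\rho^2(k_0+\Gamma^4P)}{2\sigma^2}\le\frac{\rho^2}{2}\big(\omega+e^2C_1^2\omega^2\nu^5\big)<10^{-4}.$$
By Pinsker's inequality, their total variation distance is below $0.01$.

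Finally the algorithm queries $Op_k$ and applies the test (8). We stop it with an arbitrary answer if it would exceed $\nu/8+1\le\nu-1$ queries. It then outputs $\det O$ correctly with probability at least $0.85$.

This is impossible. An answer $O^\top q=u$ says that $Ou=q$, so $\nu-1$ queries of either kind prescribe $O$ only on a proper subspace. Given the answers, $O$ is uniform among orthogonal matrices with that restriction. Composing with a reflection that fixes the subspace preserves this law and reverses the determinant. Every such algorithm therefore succeeds with probability exactly $1/2$, and (5) is refuted. ∎
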